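# Sharp minimax rates for high-dimensional multi-response errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In multi-response regression the covariates are often observed with additive error. Known bounds for a low-rank coefficient matrix describe the role of the rank and the dimensions, but do not determine the cost of the measurement error. We determine the minimax rate as an explicit function of the individual singular values, the dimensions and all noise levels, in every unitarily invariant norm. The covariances of the covariates and of the errors may be known or unknown, and any number of blank controls may be available. One polynomial-time estimator attains the rate without knowing the rank or the singular values. The bounds have no logarithmic factors and hold with exponentially high probability. They match except when the sample size is comparable to the number of covariates and the measurement error also tends to zero. We further show that every estimator built from the usual corrected moments can be inconsistent in regimes where the minimax risk vanishes at a polynomial rate.

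**Keywords:** low-rank matrices; errors-in-variables models; minimax rates; unitarily invariant norms; adaptive estimation

## 1. Introduction

Low-rank models allow many related regressions to share information. Consider the multi-response model with noisy covariates

$$Y=X\Theta+\epsilon,\qquad Z=X+W,\tag{1}$$

where $\Theta\in\mathbb R^{d_1\times d_2}$ is unknown and only $Y\in\mathbb R^{n\times d_2}$ and $Z\in\mathbb R^{n\times d_1}$ are observed. When $W=0$ and $\Theta$ has rank $R_0$, the optimal squared Frobenius error is of order $R_0(d_1+d_2)/n$ for well-conditioned designs [2–4]. Ma and Wu [5] obtained rates in all unitarily invariant norms for several related matrix problems without measurement error.

Most of the theory for noisy covariates concerns one response. Loh and Wainwright [6] analysed estimators based on a corrected Gram matrix, and lower bounds depending on the norm of the regression vector appear in [7,8]. Chen and Caramanis [9] studied estimators that use different kinds of covariance information. For missing covariates, Wang et al. [10] and Risebrow and Berrett [11] showed that knowing the covariate covariance changes the rate. Dang, Patil and Rinaldo [12] recently found minimax rates for predicting a scalar response under vanishing measurement error.

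For matrix parameters, upper bounds were obtained in [13–15]. Molstad et al. [16] exploited the fact that the conditional covariance of the responses contains $\Theta^\top\Theta$. The work closest to ours is that of Li and Wu [1]. For isotropic Gaussian data they state a lower bound $cR_0\max\{d_1,d_2\}/n$, holding with probability about $1/2$, over a set of matrices whose nonzero singular values equal one. They conclude that measurement error requires no additional samples and that the estimator of [13] is optimal. They leave more general parameter sets and sub-Gaussian covariates with non-diagonal covariance as open problems.

In this paper we find the dependence of the minimax risk on all of these parameters. Let $\sigma_x,\sigma_w,\sigma_\epsilon$ be the scales of $X,W,\epsilon$, and put $\tau=\sigma_w/\sigma_x$ and $\nu=\sigma_\epsilon/\sigma_x$. A singular value $s$ of $\Theta$ contributes an error $\phi(s)$, where $\phi(0)=0$ and

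$$\phi(s)^2=\min\left\{s^2,\ \ \zeta^2s^2+\nu^2(1+\tau^2)\frac{d_1}{n}+\nu^2\Big(1+\min\Big\{\tau^2,\frac{\nu^2}{s^2}\Big\}\Big)\frac{d_2}{n}\right\}.\tag{2}$$

Here $\zeta^2=\tau^2d_1/n$ if the covariances are known, and the general value is given in (3). For example, the minimax squared Frobenius error over matrices with singular values $s_1,\dots,s_r$ is of order $\sum_j\phi(s_j)^2$.

The contributions are as follows.

1. Theorem 1 proves the lower bound for each fixed list of singular values, in every unitarily invariant norm, with a universal constant.
2. Theorem 2 attains it adaptively, for sub-Gaussian data with non-diagonal covariances.
3. Corollary 1 gives the rate over every class that is closed under rotation and shrinkage of singular values. It also gives the correct rate on the set used in [1], where the dependence on $d_2$ stated there is not valid.
4. Theorem 3 shows that no estimator using the responses only through $Z^\top Y$ attains (2) uniformly in the noise levels.

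To our knowledge, neither the rate (2) nor the separation in Theorem 3 was previously known. The sample-size range in which our bounds need not match is described in Remark 1.

Several ingredients have precedents. The local embedding of a Stiefel manifold comes from Vu and Lei [17]. Wahl [18] used invariant priors for spectrum-dependent lower bounds in principal component analysis. Perturbing the covariance and the coefficient together follows the idea of [10], and our last lower-bound construction quantifies the classical non-identifiability in [19]. The estimator combines corrected moments [6,9] with singular value soft thresholding [20]. Its analysis uses relative covariance errors, in the spirit of [21].

Section 2 describes the model and the minimax problem. Section 3 contains the results and their proofs, and Section 4 concludes.

We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. Standard basis vectors are $e_j$, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are singular values. An arbitrary unitarily invariant norm is written $|||A|||=\Phi(\sigma(A))$, where $\Phi$ is its symmetric gauge function and vectors are padded with zeros when needed. The Frobenius norm is $|||\cdot|||_F$. Scalar functions act on vectors coordinatewise. Recall that $\Phi$ is monotone on nonnegative vectors, that $|||AB|||\le\|A\|\,|||B|||$, and that $|||A|||$ is at least $\Phi$ of the diagonal of $A$. We write $\mathbb V_{p,k}$ for the set of $p\times k$ matrices with orthonormal columns, and $D(\cdot\|\cdot)$ for the Kullback–Leibler (KL) divergence.

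## 2. Problem setup

A centered random vector $\xi$ has *variance proxy* $v^2$ if $\mathbb Ee^{u^\top\xi}\le e^{v^2\|u\|^2/2}$ for all $u$. Fix known numbers $\sigma_x,\sigma_w,\sigma_\epsilon>0$ and $\kappa\ge2$.

**Assumption 1.** The matrices $X,W,\epsilon$ are independent. Their rows are i.i.d. and centered, with variance proxies $\kappa\sigma_x^2$, $\kappa\sigma_w^2$, $\kappa\sigma_\epsilon^2$ and covariances $\Sigma_x$, $\Sigma_w$, $\sigma_\epsilon^2\mathbb I$, respectively. Moreover, $\Sigma_x\succeq\kappa^{-1}\sigma_x^2\mathbb I$.

The *isotropic Gaussian model* of [1] has Gaussian rows with $\Sigma_x=\sigma_x^2\mathbb I$ and $\Sigma_w=\sigma_w^2\mathbb I$. We consider two kinds of side information.

- **Setting $\mathsf K$.** Both $\Sigma_x$ and $\Sigma_w$ are given.
- **Setting $\mathsf U_N$.** The covariances are not given, but $N\ge0$ blank controls, that is, independent copies of a row of $W$, are observed. The value $N=\infty$ means that $\Sigma_w$ is given.

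The quantity $\zeta$ in (2) is defined by

$$\zeta^2=\frac{\tau^2d_1}{n}\quad\text{in }\mathsf K,\qquad\quad \zeta^2=\frac{\tau^2d_1}{n}+\frac{\tau^4d_1}{n}+\frac{\tau^4d_1}{N+d_1}\quad\text{in }\mathsf U_N.\tag{3}$$

For $\mathbf s=(s_1,\dots,s_r)$ with positive entries, let $\mathbb O(\mathbf s)$ be the set of $d_1\times d_2$ matrices whose nonzero singular values are exactly $\mathbf s$. The set studied in [1] is

$$\mathbb V^{R_0}_{d_1,d_2}=\{\Theta:\Theta^\top\Theta=\mathrm{diag}(\mathbb I_{R_0},0)\}.$$

For a parameter set $\mathbb S$, define the minimax squared error

$$\mathcal M(\mathbb S)=\inf\Big\{t^2:\ t\ge0\text{ and some }\hat\Theta\text{ satisfies }\sup\mathbb P\big(|||\hat\Theta-\Theta|||>t\big)\le\tfrac12\Big\}.$$

Estimators may be randomized. The supremum is over $\Theta\in\mathbb S$ and the laws in Assumption 1. Our lower bounds use only Gaussian laws, and in setting $\mathsf K$ they use only the isotropic Gaussian model. The rates are therefore the same for these smaller models.

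Dividing $Z$ by $\sigma_x$ and $Y$ by $\sigma_\epsilon$ replaces $\Theta$ by $\Theta/\nu$. In the proofs and in the definition of the estimator we accordingly take

$$\sigma_x=\sigma_\epsilon=\nu=1,\qquad \sigma_w=\tau.$$

## 3. Main results

We begin with the lower bound, which needs two lemmas. The first reduces an arbitrary norm to the estimation of one column. The second bounds the probability of locating a column.

Let $H=(h_1,\dots,h_k)$ be a random element of $\mathbb V_{p,k}$, and let the data have conditional law $\mathbb P_H$. Call $H$ *$(\theta,\gamma)$-hidden* if $\mathbb P(\|\hat h-h_j\|\le\theta)\le\gamma$ for every $j$ and every randomized estimator $\hat h$.

**Lemma 1.** *Let $H$ be $(\theta,\gamma)$-hidden and let $a\in(0,\infty)^k$. Suppose that $|||\Theta_H-\Theta_{H'}|||=|||(H-H')\mathrm{diag}(a)|||$ for all $H,H'$. Then every estimator satisfies*

$$\mathbb P\big(|||\hat\Theta-\Theta_H|||\le\theta^2\Phi(a)/8\big)\le\sqrt{2\gamma}.$$

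**Proof.** Call this probability $q$. Include any randomization in the data. Draw $H'$ from the posterior, independently of $H$ given the data. By Jensen's inequality, both $\Theta_H$ and $\Theta_{H'}$ are within $\theta^2\Phi(a)/8$ of $\hat\Theta$ with probability at least $q^2$. Hence the event

$$\mathcal A=\{|||\Theta_H-\Theta_{H'}|||\le\theta^2\Phi(a)/4\}$$

has probability at least $q^2$.

By duality there is $w\ge0$ with $w^\top x\le\Phi(x)$ for all $x$ and $w^\top a=\Phi(a)$. The weights $\pi_j=w_ja_j/\Phi(a)$ sum to one. The diagonal entries of $H^\top(H-H')\mathrm{diag}(a)$ are $a_j\|h_j-h_j'\|^2/2$, so

$$|||\Theta_H-\Theta_{H'}|||\ge\frac{\Phi(a)}2\sum_j\pi_j\|h_j-h_j'\|^2.$$

On $\mathcal A$ we therefore have $\sum_j\pi_j\mathbf 1\{\|h_j-h_j'\|\le\theta\}\ge1/2$. Each $h_j'$ is a randomized estimator, so this sum has mean at most $\gamma$. Markov's inequality gives $q^2\le2\gamma$. □

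**Lemma 2.** *Let $H$ be uniform on $\mathbb V_{p,k}$, with $\ell=p-k+1\ge2$. Suppose that $D(\mathbb P_H\|\mathbb P_{H'})\le\ell$ whenever $H$ and $H'$ differ in one column. There is a universal $\theta>0$ such that:*

*(i) $H$ is $(\theta,1/32)$-hidden;*

*(ii) if $\mathbb P_H=\mathcal N(0,\Omega_H)^{\otimes m}$ with $\Omega_H\succ0$, then $H$ is $(\theta,2e^{-16\min\{m,\ell\}})$-hidden.*

**Proof.** Condition on all columns except $h_j$. Then $h_j$ is uniform on the unit sphere of an $\ell$-dimensional space. A ball of radius $\theta\le1/2$ meets this sphere inside a cap of chordal radius $2\theta$. The measure of such a cap is at most

$$(2\theta)^{\ell-1}\le(2\theta)^{\ell/2}.\tag{4}$$

Let $\mathbb Q$ be the law of the data for one fixed admissible value of $h_j$, and put $L=\log(d\mathbb P_H/d\mathbb Q)$. A change of measure on $\{L\le221\ell\}$ gives

$$\mathbb P(\|\hat h-h_j\|\le\theta)\le\mathbb P(L>221\ell)+e^{221\ell}(2\theta)^{\ell/2}.$$

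Choose $\theta$ so that the last term is at most $e^{-16\ell}$.

The negative part of $L$ has mean at most $1/e$, so $\mathbb EL_+\le2\ell$. Markov's inequality proves (i).

For (ii), let $1+\mu_i$ be the eigenvalues of the one-sample covariance under $\mathbb P_H$ relative to that under $\mathbb Q$. Under $\mathbb P_H$,

$$L=D(\mathbb P_H\|\mathbb Q)+\frac12\sum_{b=1}^m\sum_i\mu_i(g_{bi}^2-1),\qquad D(\mathbb P_H\|\mathbb Q)=\frac m2\sum_i\big(\mu_i-\log(1+\mu_i)\big),$$

where the $g_{bi}$ are independent standard normal variables. Put $m_0=\min\{m,\ell\}$. Since $x-\log(1+x)\ge\frac14\min\{x^2,|x|\}$ for $x>-1$,

$$\|\mu\|\le\sqrt{8\ell/m}+8\ell/m\le11\ell/\sqrt{mm_0}.$$

The centered sum in $L$ exceeds $\|\mu\|(\sqrt{mx}+x)$ with probability at most $e^{-x}$, by the tail bound for Gaussian quadratic forms [22, Example 2.12]. For $x=16m_0$ this threshold is at most $220\ell$, which proves (ii). □

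**Theorem 1.** *There is a universal $c>0$ with the following property. Let $n\ge1$, $d_1\ge3$ and $\mathbf s\in(0,\infty)^r$ with $r\le\min\{d_1/2,d_2\}$. Fix a unitarily invariant norm and a setting, $\mathsf K$ or $\mathsf U_N$. For every estimator there are $\Theta\in\mathbb O(\mathbf s)$ and a Gaussian law satisfying Assumption 1, isotropic in setting $\mathsf K$, such that*

$$\mathbb P\big(|||\hat\Theta-\Theta|||>c\,\Phi(\phi(\mathbf s))\big)\ge1-e^{-\min\{n,d_1\}}.\tag{5}$$

*If $n\le d_1/4$, the same holds with $\Phi(\mathbf s)$ in place of $\Phi(\phi(\mathbf s))$.*

**Proof.** Put $g(s)=\min\{\tau^2,s^{-2}\}$ and

$$\begin{aligned}
f_1(s)&=\min\big\{s,\sqrt{(1+\tau^2+\tau^2s^2)d_1/n}\big\}, & f_2(s)&=\min\big\{s,\sqrt{(1+g(s))d_2/n}\big\},\\
f_3(s)&=s\min\big\{1,\tau^2\sqrt{d_1/n}\big\}, & f_4(s)&=s\min\big\{1,\tau^2\sqrt{d_1/(N+d_1)}\big\}.
\end{aligned}$$

Omit $f_3$ and $f_4$ in setting $\mathsf K$, and omit $f_4$ if $N=\infty$. Then $\phi\le\sum_if_i$, so it suffices to prove (5) with each $f_i$ in place of $\phi$. If $d_2\le d_1$, then $f_2\le f_1$. Thus $f_2$ needs to be treated only when $d_2>d_1$.

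*The common construction.* Let $f$ be one of these functions. Put $d_*=d_2$ for $f_2$ and $d_*=d_1$ otherwise. Let $J$ index the $k=\lceil r/2\rceil$ largest values of $f(s_j)$. Draw $H=(h_j)_{j\in J}$ uniformly among the orthonormal $k$-frames in $\mathrm{span}(e_{r+1},\dots,e_{d_*})$. The integer $\ell$ of Lemma 2 satisfies

$$\ell=d_*-r-k+1\ge d_*/4+1/2,$$

so $\ell\ge2$. Define

$$\delta_j=\frac{f(s_j)}{16s_j},\qquad u_j=\sqrt{1-\delta_j^2}\,e_j+\delta_jh_j\quad(j\in J),\qquad u_j=e_j\quad(j\notin J).$$

The vectors $u_1,\dots,u_r$ are orthonormal. Set

$$\Theta_H=\sum_{j\le r}s_ju_je_j^\top\quad\text{for }f_1,f_3,f_4,\qquad\qquad \Theta_H=\sum_{j\le r}s_je_ju_j^\top\quad\text{for }f_2.$$

Then $\Theta_H\in\mathbb O(\mathbf s)$. The distance identity in Lemma 1 holds with $a_j=f(s_j)/16$ for $j\in J$, and $\Phi(a)\ge\Phi(f(\mathbf s))/32$.

In each case the informative data will be $m\ge\min\{n,d_1\}$ i.i.d. centered Gaussian vectors. The remaining data will be independent of these vectors and of $H$, and so count as randomization. Suppose that $H,H'$ differ only in column $j$, and let $\Delta$ be the one-sample KL divergence. We will show that

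$$m\Delta\le d_*/4.\tag{6}$$

Lemmas 1 and 2(ii) then prove the required bound, with failure probability at most

$$2e^{-8\min\{m,\ell\}}\le2e^{-2\min\{n,d_1\}}\le e^{-\min\{n,d_1\}}.$$

This holds on average over $H$, and hence for some $H$.

To verify (6), write $s=s_j$, $u=u_j$ and $u'=u_j'$. Note that $s^2\|u-u'\|^2\le f(s)^2/64$.

*The functions $f_1$ and $f_2$.* Use the isotropic model, with $m=n$. Put $\rho=1/(1+\tau^2)$. Then

$$Y_{i\cdot}\mid Z_{i\cdot}\sim\mathcal N(\rho\,\Theta^\top Z_{i\cdot},S_\Theta),\qquad S_\Theta=\mathbb I+(1-\rho)\Theta^\top\Theta.$$

The determinant of $S_\Theta$ is constant on $\mathbb O(\mathbf s)$. With $\Theta=\Theta_H$ and $\Theta'=\Theta_{H'}$, it follows that

$$2\Delta=\rho\,\mathrm{tr}\big[(\Theta-\Theta')S_{\Theta'}^{-1}(\Theta-\Theta')^\top\big]+\mathrm{tr}\big[S_{\Theta'}^{-1}(S_\Theta-S_{\Theta'})\big].$$

For $f_1$ we have $S_\Theta=S_{\Theta'}$, and so

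$$2\Delta=\frac{s^2\|u-u'\|^2}{1+\tau^2+\tau^2s^2}\le\frac{d_1}{64n}.$$

For $f_2$, put $\lambda=(1-\rho)s^2$. Both $u$ and $u'$ are orthogonal to the other $u_i$, so the second trace equals $\lambda^2(1-(u^\top u')^2)/(1+\lambda)$. Also $1-(u^\top u')^2\le\|u-u'\|^2$. Hence

$$2\Delta\le\Big(\rho s^2+\frac{\lambda^2}{1+\lambda}\Big)\|u-u'\|^2\le\min\{1,\rho+s^2\}\,s^2\|u-u'\|^2\le\frac{3d_2}{64n}.$$

The last step uses $(1+g(s))\min\{1,\rho+s^2\}\le1+g(s)\rho+g(s)s^2\le3$.

*The functions $f_3$ and $f_4$.* Here all $\delta_j$ equal one number $\delta\le1/16$. Let $t=\delta/\sqrt{1-\delta^2}\le2\delta$, and take the covariate covariance to be

$$\Sigma_H=\mathbb I-t\sum_{i\in J}(e_ih_i^\top+h_ie_i^\top).$$

Then $\|\Sigma_H-\mathbb I\|=t\le1/8$ and $|||\Sigma_H-\Sigma_{H'}|||_F^2\le32\delta^2$. The choice of $t$ gives

$$\Sigma_Hu_i=(\sqrt{1-\delta^2}-t\delta)e_i\quad(i\in J),\qquad \Sigma_Hu_i=e_i\quad(i\notin J).$$

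Consequently neither the cross-covariance $\Sigma_H\Theta_H$ nor the response covariance $\mathbb I+\Theta_H^\top\Sigma_H\Theta_H$ depends on $H$.

For $A,B\succeq b\mathbb I$, bounding the KL divergence by its symmetrization gives

$$D(\mathcal N(0,A)\|\mathcal N(0,B))\le\tfrac12\mathrm{tr}\big[A^{-1}(A-B)B^{-1}(A-B)\big]\le\frac{|||A-B|||_F^2}{2b^2}.\tag{7}$$

For $f_3$, take $\Sigma_w=\tau^2\mathbb I$ and $m=n$. The law of $Y_{i\cdot}$ and the conditional mean of $Z_{i\cdot}$ given $Y_{i\cdot}$ do not depend on $H$. The two conditional covariances dominate $\tau^2\mathbb I$ and differ by $\Sigma_H-\Sigma_{H'}$. By (7), $\Delta\le16\delta^2/\tau^4\le d_1/(16n)$.

For $f_4$, take $\Sigma_w=(1+\tau^2)\mathbb I-\Sigma_H$. Since $t\le\tau^2/8$, its eigenvalues lie in $[\tau^2/2,2\tau^2]$. The law of $(Z,Y)$ now does not depend on $H$ at all. Give the statistician $m=N+d_1$ blank controls, which can only help. By (7), $\Delta\le64\delta^2/\tau^4\le d_1/(4m)$.

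This proves (6) in all four cases, and hence (5).

*The case $n\le d_1/4$.* Use the isotropic model with $H$ uniform on $\mathbb V_{d_1,r}$ and $\Theta_H=\sum_js_jh_je_j^\top$. Condition on $X,W,\epsilon$, the blank controls and all columns except $h_j$. Then $h_j$ is uniform on the unit sphere of a space $\mathcal L$ of dimension $d_1-r+1$. The subspace $\mathcal L\cap\ker X$ has dimension $\ell\ge d_1/4+1$.

Write the projection of $h_j$ on this subspace as $R\xi$, with $R\ge0$ and $\|\xi\|=1$. The direction $\xi$ is uniform and independent of $R$ and the data. A uniform unit vector in $\mathbb R^p$ has squared projection length at most $b\ell/p$ on a fixed $\ell$-dimensional subspace with probability at most $(eb)^{\ell/2}$, for $b<1$ [23, Lemma 2.2]. Thus $\mathbb P(R^2\le\theta)\le(4e\theta)^{\ell/2}$ for $\theta<1/4$.

If $R^2>\theta$, locating $h_j$ within $\theta$ locates $\xi$ within $\sqrt\theta$. By (4),

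$$\mathbb P(\|\hat h-h_j\|\le\theta)\le(4e\theta)^{\ell/2}+(2\sqrt\theta)^{\ell/2}\le2e^{-4d_1}$$

for a small universal $\theta$. Lemma 1 with $a=\mathbf s$ completes the proof. □

We next construct an estimator attaining this bound. From now on $c_0,C,C_0,C_1,C_2$ are positive constants depending only on $\kappa$, and $C$ may change between occurrences. Put

$$\alpha^2=\frac{(1+\tau^2)d_1}{n},\qquad\beta^2=\frac{d_1+d_2}{n},\qquad\eta^2=(1+\tau^2)\beta^2,\qquad t=C_1(\beta+\beta^2).$$

Let $\mathcal T_\lambda$ replace each singular value $x$ of a matrix by $(x-\lambda)_+$. If $n<C_0d_1$ or $\zeta>c_0$, set $\hat\Theta=0$. Otherwise take two disjoint subsamples of size $m=\lfloor n/2\rfloor$, indicated by subscripts 1 and 2, and proceed as follows.

1. Let $\hat\Sigma_w=\Sigma_w$ if it is given. Otherwise let $\hat\Sigma_w$ be the empirical second moment matrix of the blank controls if $N\ge d_1$, and zero if $N<d_1$.
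2. Let $\hat\Gamma=\Sigma_x$ in setting $\mathsf K$ with $\tau\ge1$. In all other cases let $\hat\Gamma=Z_1^\top Z_1/m-\hat\Sigma_w$. Put $\tilde\Theta=\hat\Gamma^{-1}Z_1^\top Y_1/m$, or $\tilde\Theta=0$ if $\hat\Gamma$ is singular.
3. Let $P$ project onto the eigenvectors of $S=Y_2^\top Y_2/m$ with eigenvalue greater than $1+t$, and let $Q=\mathbb I-P$. Return

$$\hat\Theta=\mathcal T_{C_2\alpha}(\tilde\Theta P)+\mathcal T_{C_2\eta}(\tilde\Theta Q).\tag{8}$$

Directions that can be found from the responses alone thus receive a threshold that does not involve $d_2$. The analysis needs three lemmas, of which the first two are standard.

**Lemma 3.** *Let $(A_i,B_i)\in\mathbb R^a\times\mathbb R^b$, $i\le m$, be i.i.d. pairs whose components have variance proxies $v_A^2$ and $v_B^2$. Let $B$ have rows $B_i^\top$, let $G\in\mathbb R^{m\times a}$ be fixed, and let $x\ge1$. Put $y=(a+b+x)/m$. Each of the following holds with probability at least $1-e^{-x}$:*

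$$\Big\|\frac1m\sum_iA_iB_i^\top-\mathbb EA_1B_1^\top\Big\|\le Cv_Av_B(\sqrt y+y),\qquad \|G^\top B\|\le Cv_B\|G\|\sqrt{a+b+x}.$$

**Proof.** The operator norm is at most twice the maximum of the bilinear form over $1/4$-nets of the two unit spheres. These nets can be chosen of sizes at most $9^a$ and $9^b$. For unit vectors $u,v$, the product $(u^\top A_i)(v^\top B_i)$ has sub-exponential norm at most $Cv_Av_B$, and $u^\top G^\top Bv$ has variance proxy $v_B^2\|G\|^2$. Apply Bernstein's inequality and the sub-Gaussian tail bound, respectively, and take a union bound; see [24, Chapters 2 and 4]. □

**Lemma 4.** *If $\|M\|\le\lambda$, then $|||\mathcal T_\lambda(A+M)-A|||\le4\Phi(\min\{\sigma(A),\lambda\})$.*

**Proof.** Let $E=\mathcal T_\lambda(A+M)-A$. Then $\|E\|\le2\lambda$. Weyl's inequalities give $\sigma_j(\mathcal T_\lambda(A+M))\le\sigma_j(A)$, and therefore

$$\sigma_{2j}(E)\le\sigma_{2j-1}(E)\le2\min\{\sigma_j(A),\lambda\}.$$

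Apply the triangle inequality for $\Phi$ to the odd and even indices. □

The next lemma controls the signal missed by $P$ at all scales at once. It needs no eigenvalue gap.

**Lemma 5.** *Let $B=\Sigma_x^{1/2}\Theta$, $\Sigma=\mathbb I+B^\top B$ and $\mathcal E=\Sigma^{-1/2}S\Sigma^{-1/2}-\mathbb I$. Suppose that*

$$\|\mathcal E\|\le t,\qquad\|\epsilon_2^\top\epsilon_2/m-\mathbb I\|\le t,\qquad X_2^\top X_2/m\succeq\Sigma_x/2.\tag{9}$$

*Then $\mathrm{rank}(P)\le d_1$. Moreover, $\sigma_j(\Theta Q)$ is at most $C$ times the $j$-th largest entry of $\chi(\sigma(\Theta))$, where $\chi(s)=\min\{s,\beta\sqrt{1+s^{-2}}\}$ and $\chi(0)=0$.*

**Proof.** For a unit vector $v\in\ker\Theta$ we have $v^\top Sv=\|\epsilon_2v\|^2/m\le1+t$. This kernel has codimension at most $d_1$, which gives the rank bound.

We claim that

$$x:=\|(\Sigma^{1/2}-\Sigma^{-1/2})Q\|\le8\min\{t,\sqrt t\}\le C\beta.\tag{10}$$

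The second inequality follows from the definition of $t$.

Suppose first that $t\le1/2$. Then $S\succeq(1-t)\Sigma\succeq(1-t)\mathbb I$, so $\|(S-I)Q\|\le t$. We have the identity

$$(\Sigma^{1/2}-\Sigma^{-1/2})Q=\Sigma^{-1/2}(S-\mathbb I)Q-\mathcal E\Sigma^{1/2}Q.$$

Since $\|\Sigma^{1/2}Q\|\le1+x$, it yields $x\le t+t(1+x)$. Hence $x\le4t$.

If $t>1/2$, use $(\Sigma^{1/2}-\Sigma^{-1/2})^2\preceq B^\top B$ and (9) to obtain

$$x\le\|BQ\|\le\sqrt{2/m}\,\|X_2\Theta Q\|\le\sqrt{2/m}\,(\|Y_2Q\|+\|\epsilon_2\|)\le2\sqrt{2(1+t)}.$$

This proves (10).

Let $B=U\mathrm{diag}(b_j)V^\top$ be a singular value decomposition with all $b_j>0$. By (10),

$$\big\|\mathrm{diag}\big(b_j^2/\sqrt{1+b_j^2}\big)V^\top Q\big\|\le C\beta.$$

Since $b/\chi(b)\le1+b^2/(\beta\sqrt{1+b^2})$, the matrix $T=\mathrm{diag}(b_j/\chi(b_j))V^\top Q$ has $\|T\|\le C$. Now

$$\Theta Q=\Sigma_x^{-1/2}U\,\mathrm{diag}(\chi(b_j))\,T.$$

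Finally, $b_j/\sigma_j(\Theta)\in[\kappa^{-1/2},\kappa^{1/2}]$, so $\chi(b_j)\le\sqrt\kappa\,\chi(\sigma_j(\Theta))$. The result follows. □

**Theorem 2.** *The constants $c_0,C_0,C_1,C_2$ can be chosen so that the following holds in each setting. Suppose that Assumption 1 holds and that $n\ge C_0d_1$ or $\tau\ge1$. For every $\Theta\in\mathbb R^{d_1\times d_2}$, with probability at least $1-e^{-d_1}$,*

$$|||\hat\Theta-\Theta|||\le C\,\Phi\big(\phi(\sigma(\Theta))\big)$$

*simultaneously for all unitarily invariant norms.*

**Proof.** Write $\mathbf s=\sigma(\Theta)$. If $\zeta>c_0$, or if $n<C_0d_1$ and $\tau\ge1$, then $\phi(s)\ge s\min\{1,\zeta\}\ge s/C$. The zero estimator then satisfies the bound. We may therefore assume that $n\ge C_0d_1$ and $\zeta\le c_0\le1$.

Apply Lemma 3 with $x=4d_1$. We use it at most ten times, so all its conclusions hold together with probability at least $1-e^{-d_1}$.

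The vector $\Sigma^{-1/2}Y_{i\cdot}$ has identity covariance. It has variance proxy $\kappa^2$, because $\kappa(\|\Theta v\|^2+\|v\|^2)\le\kappa^2v^\top\Sigma v$. Thus (9) holds when $C_1$ and $C_0$ are large enough. We also obtain

$$\begin{aligned}
\|Z_1^\top X_1/m-\Sigma_x\|&\le C\alpha, & \|Z_1^\top W_1/m-\Sigma_w\|&\le C\tau\alpha,\\
\|\hat\Sigma_w-\Sigma_w\|&\le C\zeta, & \|Z_1\|^2&\le Cm(1+\tau^2).
\end{aligned}\tag{11}$$

When $N<d_1$, the third bound follows directly from $\|\Sigma_w\|\le\kappa\tau^2$.

The matrix $\epsilon_1$ is independent of $(Z_1,P)$. Conditioning on this pair and using $\mathrm{rank}(P)\le d_1$, the second part of Lemma 3 gives

$$\|Z_1^\top\epsilon_1/m\|\le C\eta,\qquad\|Z_1^\top\epsilon_1P/m\|\le C\alpha.\tag{12}$$

Next we show that

$$\|Z_1^\top X_1/m-\hat\Gamma\|\le C\zeta.\tag{13}$$

In setting $\mathsf K$ with $\tau\ge1$, this follows from (11) and $\alpha\le\sqrt2\zeta$. In the other cases, the matrix in (13) equals $\hat\Sigma_w-Z_1^\top W_1/m$ and $\tau\alpha\le\sqrt2\zeta$, so (11) applies again.

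Since $\alpha\le C_0^{-1/2}+c_0$, taking $C_0$ large and $c_0$ small gives $\|\hat\Gamma-\Sigma_x\|\le1/(2\kappa)$. Hence $\|\hat\Gamma^{-1}\|\le2\kappa$. We can now write

$$\tilde\Theta=A+M,\qquad A=(\mathbb I+F)\Theta,$$

where $F=\hat\Gamma^{-1}(Z_1^\top X_1/m-\hat\Gamma)$ and $M=\hat\Gamma^{-1}Z_1^\top\epsilon_1/m$. By (12) and (13), for large enough $C_2$,

$$\|F\|\le C\zeta,\qquad\|MP\|\le C_2\alpha,\qquad\|MQ\|\le C_2\eta.$$

The error of (8) is

$$F\Theta+\big[\mathcal T_{C_2\alpha}(AP+MP)-AP\big]+\big[\mathcal T_{C_2\eta}(AQ+MQ)-AQ\big].$$

We have $\sigma_j(AP)\le Cs_j$ and $\sigma_j(AQ)\le C\sigma_j(\Theta Q)$. Lemmas 4 and 5 therefore give

$$|||\hat\Theta-\Theta|||\le C\big[\Phi(\zeta\mathbf s)+\Phi(\min\{\mathbf s,\alpha\})+\Phi(\min\{\chi(\mathbf s),\eta\})\big].$$

The first two arguments of $\Phi$ are at most $\phi(\mathbf s)$ coordinatewise. So is the third, because

$$\min\{\chi(s),\eta\}^2=\min\big\{s^2,\ \beta^2(1+\min\{\tau^2,s^{-2}\})\big\}\le\phi(s)^2.$$

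This completes the proof. □

Call a set $\mathbb S$ *solid* if $\Theta'\in\mathbb S$ whenever $\Theta\in\mathbb S$ and $\sigma_j(\Theta')\le\sigma_j(\Theta)$ for all $j$. Rank constraints, Schatten norm and quasi-norm balls, and their intersections are solid. Define

$$\omega^2=\nu^2\left[\frac{(1+\tau^2)d_1}{n}+\frac{d_2}{n}+\min\Big\{\frac{\tau^2d_2}{n},\sqrt{\frac{d_2}{n}}\Big\}\right],\qquad\bar\phi(s)=\min\{s,\ \zeta s+\omega\}.$$

**Corollary 1.** *Let $d_1\ge3$, and suppose that $n\ge C_0d_1$ or $\tau\ge1$. The following hold with constants depending only on $\kappa$.*

*(i) For $\mathbf s$ as in Theorem 1, $\mathcal M(\mathbb O(\mathbf s))\asymp\Phi(\phi(\mathbf s))^2$.*

*(ii) For every nonempty solid set, $\mathcal M(\mathbb S)\asymp\sup_{\Theta\in\mathbb S}\Phi(\bar\phi(\sigma(\Theta)))^2$. In particular, in the Frobenius norm and for $R_0\le\min\{d_1,d_2\}$,*

$$\mathcal M\big(\{\mathrm{rank}(\Theta)\le R_0,\ \|\Theta\|\le L\}\big)\asymp R_0\min\{L^2,\ \zeta^2L^2+\omega^2\}.\tag{14}$$

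*(iii) In the Frobenius norm and for $R_0\le\min\{d_1/2,d_2\}$,*

$$\mathcal M(\mathbb V^{R_0}_{d_1,d_2})\asymp R_0\min\Big\{1,\ \zeta^2+\nu^2(1+\tau^2)\frac{d_1}{n}\Big\}.$$

**Proof.** Part (i) combines Theorems 1 and 2.

For (ii), observe that

$$\phi(s)^2\asymp\min\Big\{s^2,\ \zeta^2s^2+\frac{(1+\tau^2)d_1+d_2}{n}\Big\}+\min\Big\{s^2,\frac{\tau^2d_2}{n},\frac{d_2}{ns^2}\Big\}.$$

The first term increases in $s$. The maximum of the second over $(0,s]$ is $\min\{s^2,\tau^2d_2/n,\sqrt{d_2/n}\}$, attained at $\min\{s,(d_2/n)^{1/4}\}$. Hence $\max_{0\le s'\le s}\phi(s')\asymp\bar\phi(s)$, and Theorem 2 gives the upper bound.

For the lower bound, take any $\Theta\in\mathbb S$ and decrease each singular value to such a maximizer $s'$. Keep the $\min\{\lfloor d_1/2\rfloor,d_2\}$ of these values with the largest $\phi(s')$, and set the others to zero. This last step loses at most a factor 3 in $\Phi$. All matrices with the resulting singular values belong to $\mathbb S$, so Theorem 1 applies.

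For (iii), the constructions for $f_1,f_3,f_4$ keep $\Theta^\top\Theta$ diagonal and fixed. They therefore lie in $\mathbb V^{R_0}_{d_1,d_2}$ when the $R_0$ singular values equal one in the original units. This gives the lower bound. For the upper bound, apply Theorem 2 to the first $R_0$ responses and estimate the other columns by zero. □

The last result shows that the information in the responses beyond $Z^\top Y$ is necessary.

**Theorem 3.** *Consider the isotropic Gaussian model, with $d_1$ and $\mathbf s$ as in Theorem 1, and fix a unitarily invariant norm. Put*

$$f_0(s)=\min\big\{s,\ \nu\sqrt{(1+\tau^2)d_2/n}\big\}.$$

*For every estimator that depends on $(Z,Y)$ only through $(Z,Z^\top Y)$, there is $\Theta\in\mathbb O(\mathbf s)$ such that $|||\hat\Theta-\Theta|||>c\,\Phi(f_0(\mathbf s))$ with probability greater than $1/2$. Here $c>0$ is universal.*

**Proof.** If $d_2\le d_1$ or $\tau^2d_1\ge n$, then $f_0\le\phi$ in setting $\mathsf K$, and Theorem 1 applies. Otherwise use the construction for $f_2$, with $f=f_0$.

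Let $\Pi$ project onto the column space of $Z$. Give the statistician $(Z,X,\Pi Y)$, which determines $Z^\top Y$. Write $X=\rho Z+\Xi$, where $\rho=1/(1+\tau^2)$. The matrix $\Xi$ is independent of $Z$ and has i.i.d. $\mathcal N(0,1-\rho)$ entries. Hence

$$\mathbb E\|\Pi Xe_j\|^2\le\rho n+(1-\rho)d_1=\rho(n+\tau^2d_1)\le2\rho n.$$

Given $(Z,X)$, the matrix $\Pi Y$ is a Gaussian shift. If $H,H'$ differ only in column $j$, then

$$D(\mathbb P_H\|\mathbb P_{H'})=\tfrac12\,\mathbb E\|\Pi Xe_j\|^2\,s_j^2\|u_j-u_j'\|^2\le\frac{\rho nf_0(s_j)^2}{64}\le\frac{d_2}{64}\le\ell.$$

Lemmas 1 and 2(i) finish the proof. □

**Remark 1.** (i) *Comparison with [1].* In the model of [1], Corollary 1(iii) reads

$$\mathcal M(\mathbb V^{R_0}_{d_1,d_2})\asymp R_0\min\Big\{1,\ \frac{\sigma_x^2\sigma_w^2+(\sigma_x^2+\sigma_w^2)\sigma_\epsilon^2}{\sigma_x^4}\cdot\frac{d_1}{n}\Big\}.$$

The bound $cR_0\max\{d_1,d_2\}/n$ therefore fails on this set when $d_2\gg d_1$. The reason is that the last $d_2-R_0$ columns are known to vanish. For fixed noise levels, Theorem 1 does give that bound on $\mathbb O(1,\dots,1)$, after the necessary truncation at order $R_0$. It also raises the probability from about $1/2$ to $1-e^{-\min\{n,d_1\}}$.

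(ii) *The cost of measurement error.* Let $\tau\ge1$ and $s\asymp\nu$. Compared with clean data, the term $d_1/n$ is multiplied by order $\tau^2$ if $\Sigma_x$ is known, and by order $\tau^4$ if only $\Sigma_w$ is known. The order of the term $d_2/n$ is unchanged. It increases only for weak signals, $s\ll\nu$, which produce the term $\sqrt{d_2/n}$ in $\omega^2$. Letting $L\to\infty$ in (14) also shows that a rank constraint alone gives infinite minimax risk.

(iii) *Corrected least squares is not uniformly optimal.* Theorem 3 applies to every deterministically tuned, penalized or constrained minimizer of the corrected loss

$$\tfrac12\mathrm{tr}\big[\Theta^\top(Z^\top Z/n-\Sigma_w)\Theta\big]-\mathrm{tr}\big[\Theta^\top Z^\top Y/n\big],$$

which is the approach of [6,13]. Take $\nu=1$, $\tau^2=n^{1/4}$, $d_1\asymp n^{1/8}$, $d_2\asymp n^{3/4}$ and $R_0=L=1$. By (14), the minimax squared error is of order $n^{-1/8}$ in both $\mathsf K$ and $\mathsf U_\infty$. Since $f_0(1)\asymp1$, every estimator covered by Theorem 3 has worst-case error bounded away from zero.

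(iv) *The range of sample sizes.* For $n\le d_1/4$, Theorem 1 shows that the zero estimator is rate optimal. For $d_1/4<n<C_0d_1$, its error is within a factor $C/\min\{1,\tau\}$ of the lower bound. We do not determine the rate in this window when $\tau\to0$.

The window has bounded multiplicative width, so sample complexity is determined without this exception. For example, in setting $\mathsf K$, let all entries of $\mathbf s$ in Theorem 1 equal $s$. The sample size necessary and sufficient for relative error $\delta$, with $\delta$ below a small universal constant, is of order

$$d_1+\frac1{\delta^2}\left[\tau^2d_1+\frac{\nu^2}{s^2}\Big((1+\tau^2)d_1+\big(1+\min\{\tau^2,\nu^2/s^2\}\big)d_2\Big)\right].$$

## 4. Conclusion

We determined the minimax rate of multi-response errors-in-variables regression for each list of singular values and every unitarily invariant norm, outside the window in Remark 1(iv). The rate separates the costs of noisy covariates, of an unknown covariate covariance and of a limited number of blank controls. A two-level thresholding estimator attains it adaptively by using the covariance of the responses, whereas estimators based on the usual corrected moments can fail to be consistent. Open questions include the rate in the remaining window, the sharp dependence on the condition number of $\Sigma_x$, and the corresponding theory for missing or multiplicatively corrupted covariates.
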